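\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Rare Common Events of a Quantum State:\\ A Cubic Law for the Higher Schmidt Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum maximal correlation is the second in a sequence of Schmidt coefficients $1=\mu_1\ge\mu_2\ge\cdots$, all monotone under local operations. We ask what two parties can agree on without communication when many of these coefficients are close to $1$. For finite dimensional states with maximally mixed marginals, we show that $\mu_K\ge1-\epsilon$ yields an event of probability $O(K^{-1/2}+\epsilon^3)$ on which the parties agree up to any fixed relative error. This order is optimal, and we find the corresponding law for $n\le1/\epsilon$ copies. For separable states with such marginals, $\epsilon^3$ can be replaced by $e^{-\Omega(1/\epsilon)}$. Thus the same spectral data certify exponentially less for entangled states, and the logarithmic higher-order Cheeger inequality has no quantum counterpart.
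\end{abstract}

\section{Introduction}

Suppose that Alice and Bob hold the two registers of a state $\rho_{AB}$ and cannot communicate. Beigi~\cite{Beigi} attached to this state the operator
$$\widetilde\rho_{AB}=(I_A\otimes\rho_B^{-1/2})\,\rho_{AB}\,(\rho_A^{-1/2}\otimes I_B)$$
and its Schmidt coefficients $1=\mu_1\ge\mu_2\ge\cdots$. The second coefficient is the quantum maximal correlation, and it limits how well the parties can agree on one bit. Each later coefficient also obeys a data processing inequality~\cite[Theorem~4]{Beigi}. Our question concerns the opposite direction. If a large number $K$ of these coefficients are at least $1-\epsilon$, what can the parties do? In particular, how rare an event can they detect together, and on how many outcomes can they agree?

For classical states the $\mu_i$ are the singular values of a Markov operator. Witsenhausen~\cite{Wit} related $\mu_2$ to agreement on a bit. The later coefficients are the subject of the theory of small-set expansion and of higher-order Cheeger inequalities~\cite{ABS,LGT,LRTV}; see~\cite{RV} for singular values and~\cite{Li} for a recent sharp form. These results imply that, for large $K$, the parties can agree on $e^{\Omega(1/\epsilon)}$ outcomes. Some common event is therefore exponentially rare.

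In the quantum case, George and Tomamichel~\cite{GT} identified the variant of maximal correlation that detects a perfectly shared bit. Cheeger inequalities are known for unital channels~\cite{Hastings} and for KMS-symmetric semigroups~\cite{WW}. These results concern the second coefficient, and we know of no published work that raises the question above.

We show that the quantum answer is a power law. For states with maximally mixed marginals, the smallest probability of a common event that $\mu_K\ge1-\epsilon$ can guarantee is
$$\Theta\big(K^{-1/2}+\epsilon^3\big).$$
The extremal states for large $K$ are built from two known ingredients, Haagerup's inequality for free groups~\cite{Haagerup} and the finite groups of Arzhantseva, Guentner and \v Spakula~\cite{AGS}. The exponent they produce is the one familiar from ultracontractivity in free probability~\cite{Biane,Bozejko}. Most of our work goes into proving that no state does worse. There the exponent $3$ comes from the constant in an inequality of Araki and Yamagami~\cite{AY}.

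\section{Common events}

All registers are finite dimensional. The letters $c,C$ denote positive absolute constants, which may change from line to line.

An \emph{event} is a pair of operators $0\le P\le I_A$ and $0\le Q\le I_B$. Its \emph{probability} is $t=\frac12(\tr\rho_AP+\tr\rho_BQ)$. For $0<\eta<1$ we call it \emph{$\eta$-common} if
$$\tr(\rho_{AB}\,P\otimes Q)\ge(1-\eta)\,t>0 .$$
Let $\alpha_\eta(\rho)$ be the infimum of the probabilities of $\eta$-common events. Let $M_\eta(\rho)$ be the largest number of $\eta$-common events $(P_i,Q_i)$ with $\sum_iP_i\le I_A$ and $\sum_iQ_i\le I_B$. This is the number of outcomes on which two local measurements can agree, when each may also be inconclusive. Clearly $1\le M_\eta\le1/\alpha_\eta$.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $n\ge1$ and $0<\epsilon,\eta<1$.
\begin{itemize}
\item[\rm(a)] If $\rho$ has maximally mixed marginals and $\mu_K(\rho)\ge1-\epsilon$, then
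$$\alpha_\eta(\rho^{\otimes n})\le\Big[C\big(K^{-1/2}+(n\epsilon/\eta^2)^3\big)\Big]^n .$$
\item[\rm(b)] If $\eta\le1/2$ and $n\le1/\epsilon$, then some state satisfying the hypotheses of {\rm(a)} has
$$\alpha_\eta(\rho^{\otimes n})\ge\Big[c\big(K^{-1/2}+(n\epsilon)^3\big)\Big]^n .$$
\end{itemize}
\end{theorem}

For $n=1$, part (a) gives an event of probability at most $\delta$ with error at most $C\delta^{-1/6}\sqrt{\epsilon}$ as soon as $K\ge C\delta^{-2}$. By part (b), the order $\delta^{-1/6}$ cannot be reduced, however large $K$ is taken in terms of $\delta$. The classical factor is $\sqrt{\log(1/\delta)}$.

\begin{theorem}\label{thm:outcomes}
Under the hypotheses of Theorem~\ref{thm:main}{\rm(a)}, there is $c_\eta>0$ depending only on $\eta$ such that
$$M_\eta(\rho^{\otimes n})\ge\Big[c_\eta\min\big\{K^{1/3},(n\epsilon)^{-2}\big\}\Big]^n .$$
\end{theorem}

So for fixed $\eta\le1/2$ and any $K\ge\epsilon^{-6}$, the worst-case value of $\log M_\eta(\rho)$ lies between $2\log(1/\epsilon)-O(1)$ and $3\log(1/\epsilon)+O(1)$. The next proposition shows that entanglement is responsible for the smallness of this number.

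\begin{proposition}\label{prop:sep}
If $\rho$ is separable, has maximally mixed marginals, and $\mu_K(\rho)\ge1-\epsilon$, then $M_\eta(\rho)\ge\lfloor\min\{K/2,e^{c\eta^2/\epsilon}\}\rfloor$.
\end{proposition}

We first record a fact used throughout. If the marginals are maximally mixed, then $\widetilde\rho=\sqrt{d_Ad_B}\,\rho$ has a Schmidt decomposition into hermitian operators~\cite[Remark~6]{Beigi}. Hence there are hermitian families $X_a$ and $Y_a$, orthonormal for the normalized traces $\tau_A$ and $\tau_B$, with
\begin{equation}\label{eq:schmidt}
\tr(\rho\,X_a\otimes Y_b)=\mu_a\delta_{ab}.
\end{equation}

\begin{proof}
We use \cite[Theorem~1.2]{LGT}: a reversible Markov chain with $2m$ eigenvalues at least $1-\epsilon$ has $m$ disjoint nonempty sets, each with conditional one-step escape probability at most $h=C\sqrt{\epsilon\log m}$.

Write $\rho=\sum_uq_u\,\sigma_u\otimes\sigma'_u$. The chain
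$$W(u,v)=\tfrac12q_v\big(d_A\tr\sigma_u\sigma_v+d_B\tr\sigma'_u\sigma'_v\big)$$
is reversible for $q$. It equals $RR^*$, where $R(X,Y)(u)=\frac12(\tr\sigma_uX+\tr\sigma'_uY)$ and hermitian pairs have squared norm $\frac12(\tau_A(X^2)+\tau_B(Y^2))$. Since $\|R(X,Y)\|^2_{L^2(q)}\ge\tr(\rho X\otimes Y)$, equation~\eqref{eq:schmidt} shows that $W$ has $K$ eigenvalues at least $1-\epsilon$.

For $m\le K/2$, let $S_i$ be the sets above. Put $P_i=d_A\sum_{u\in S_i}q_u\sigma_u$ and $Q_i=d_B\sum_{u\in S_i}q_u\sigma'_u$. This event has probability $q(S_i)$. Given $u\in S_i$, the two parties' probabilities of missing outcome $i$ add up to at most $2h$. So each event is $2h$-common.
\end{proof}

\begin{example}
\upshape Some hypothesis on the marginals is necessary. Following~\cite[Example~7]{Beigi}, let $\rho=\frac1K\sum_{i=1}^K\ket{v_iv_i}\bra{v_iv_i}$ with linearly independent unit vectors $v_i$. Every $X$ having all $\bra{v_i}$ as left eigenvectors satisfies $\rho(X\otimes I)=\rho(I\otimes X)$, so $\mu_K=1$. As the $v_i$ approach a common vector, every event of probability $t$ has $\tr(\rho P\otimes Q)\le t^2+o(1)t$. Thus $\alpha_\eta(\rho)\ge1-\eta-o(1)$.
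\end{example}

\section{Extremal states}

In this section we prove Theorem~\ref{thm:main}(b). It suffices to give one state for each of the two terms.

The maximally entangled state of dimension $d=\lceil\sqrt K\rceil$ has $\mu_K=1$. On $n$ copies, an event of probability $t$ satisfies
$$\tr(\rho^{\otimes n}P\otimes Q)=d^{-n}\tr PQ^T\le d^{-n}\tr P\,\tr Q\le d^nt^2 .$$
Hence $\alpha_\eta\ge d^{-n}/2$, which accounts for the first term.

For the second term put $L=\lceil2/\epsilon\rceil$. The free group on $K$ generators is residually finite, so it has a finite quotient $\Gamma$ in which no nontrivial reduced word of length at most $4L$ becomes trivial. Let $E$ be the edge set of the Cayley graph of $\Gamma$. A word $w$ traces a path from $1$ to its image $\bar w$. Let $\kappa(w)\in\mathbb Z_2^E$ be the set of edges that this path uses an odd number of times. Then $w\mapsto(\kappa(w),\bar w)$ is a homomorphism into $\mathbb Z_2^E\rtimes\Gamma$. As in~\cite{AGS}, let $G$ be its image and put $\ell(g)=|\kappa(g)|$. We have
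\begin{equation}\label{eq:wall}
\ell(g^{-1}h)=|\kappa(g)+\kappa(h)| .
\end{equation}
If $\ell(g)\le L$, then $\kappa(g)$ contains no cycle, and its boundary modulo $2$ is that of a path from $1$ to $\bar g$. It is therefore a simple path, possibly empty. So for $l\le L$, the elements with $\ell(g)=l$ correspond bijectively to the reduced words of length $l$.

Let $U_g$ be the left regular representation of $G$, and define
$$\rho=\frac1{|G|^2}\sum_{g\in G}(1-\epsilon)^{\ell(g)}\,U_g\otimes U_g .$$
To check positivity, put independent signs of mean $1-\epsilon$ on the edges. Let $\zeta(g)$ be their product over $\kappa(g)$, and let $Z=\sum_g\zeta(g)U_g\otimes U_g$. By~\eqref{eq:wall}, $\rho=|G|^{-3}\,\E Z^\dagger Z$. The marginals are maximally mixed, and the Schmidt coefficients of $\widetilde\rho$ are the numbers $(1-\epsilon)^{\ell(g)}$. In particular $\mu_2=\dots=\mu_K=1-\epsilon$.

The state $\rho^{\otimes n}$ has the same form over $G^n$, with $\ell(g)=\sum_i\ell(g_i)$. In the rest of this section $\tau$ is the normalized trace, and $\|\cdot\|_q$ are the associated Schatten norms.

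\begin{lemma}\label{lem:four}
If $f=\sum_gf(g)U_g$ is supported on $\{g\in G^n:\ell(g)\le L\}$, then $\|f\|_4^4\le A\|f\|_2^4$, where $A=e^{2n}(1+L/n)^{3n}$.
\end{lemma}

\begin{proof}
We follow Haagerup~\cite{Haagerup}. Suppose first that $f$ is supported on elements with prescribed lengths $\ell(g_i)=l_i$. Sort the terms $g^{-1}h$ of $f^\dagger f$ by the number of letters that cancel in each coordinate. There are $\prod_i(l_i+1)\le(1+L/n)^n$ patterns. Distinct reduced words of length at most $2L$ are distinct in $G$, so different patterns contribute orthogonal operators.

Within one pattern, the coefficient of a reduced product $u^{-1}v$ is $\sum_w\overline{f(wu)}f(wv)$, where $w$ runs over the cancelled prefixes. By Cauchy--Schwarz, the squared moduli of these coefficients add up to at most $\|f\|_2^4$. Thus $\|f\|_4^4\le(1+L/n)^n\|f\|_2^4$.

A general $f$ is an orthogonal sum of $\binom{L+n}n\le e^n(1+L/n)^n$ such pieces. The triangle and Cauchy--Schwarz inequalities finish the proof.
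\end{proof}

Let $0\le P\le I$, and let $f$ be its orthogonal projection onto the span of the $U_g$ with $\ell(g)\le L$. Then
$$\|f\|_2^2=\tau(f^\dagger P)\le\|f\|_4\|P\|_{4/3}\le A^{1/4}\|f\|_2\,\tau(P)^{3/4}.$$
Since $(1-\epsilon)^L\le1/4$, this gives
$$\sum_g(1-\epsilon)^{\ell(g)}|\tau(U_gP)|^2\le\Big(\sqrt{A\tau(P)}+\tfrac14\Big)\tau(P).$$
For an event $(P,Q)$ of probability $t$ we obtain
$$\tr(\rho^{\otimes n}P\otimes Q)=\sum_g(1-\epsilon)^{\ell(g)}\tau(U_gP)\tau(U_gQ)\le\Big(\sqrt{2At}+\tfrac14\Big)t .$$
If the event is $\frac12$-common, then $t\ge1/(32A)$. For $n\le1/\epsilon$ we have $1+L/n\le4/(n\epsilon)$, and Theorem~\ref{thm:main}(b) follows.

\section{Pairs of local operators}

From now on $\rho$ has maximally mixed marginals and $\mu_K\ge1-\epsilon$.

Let $\cM$ be the algebra of pairs $x=(x_A,x_B)$ of local operators, with componentwise adjoint and with product $xy=(x_Ay_A,\,y_Bx_B)$. It is a finite dimensional C$^*$-algebra with trace $\tau(x)=\frac12(\tau_A(x_A)+\tau_B(x_B))$. We write $\|x\|$ for the operator norm, $\|x\|_2^2=\tau(x^\dagger x)$, and $\supp x$ for the support projection of $x\ge0$. Inverses are taken on supports.

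Fix a purification $\psi$ of $\rho$, put $\partial x=(x_A-x_B)\psi$, and define the \emph{energy}
$$\cE(x)=\tfrac12\|\partial x\|^2=\|x\|_2^2-\operatorname{Re}\tr(\rho\,x_A^\dagger\otimes x_B).$$
Then $\cE(x^\dagger)=\cE(x)$. A nonzero projection $\Pi\in\cM$ is an $\eta$-common event exactly when $\cE(\Pi)\le\eta\,\tau(\Pi)$. The reversed product on Bob's side gives the Leibniz rule
\begin{equation}\label{eq:leibniz}
\partial(xy)=x_A\,\partial y+y_B\,\partial x .
\end{equation}
For a matrix $Y$ over $\cM$ we set $\cE(Y)=\sum_{a,b}\cE(Y_{ab})$ and $|Y|=(Y^\dagger Y)^{1/2}$.

The next lemma collects standard estimates in the form we need. The last inequality in (b) is a version of that of Araki and Yamagami~\cite{AY}, and (c) is the usual step in the proof of Cheeger's inequality.

\begin{lemma}\label{lem:calc}
Let $\varphi_j$ be real Lipschitz functions with $\varphi_j(0)=0$ and $\sum_j(\varphi_j')^2\le1$ almost everywhere.
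\begin{itemize}
\item[\rm(a)] If $T$ is a hermitian matrix over $\cM$, then $\sum_j\cE(\varphi_j(T))\le\cE(T)$.
\item[\rm(b)] If $Y=V|Y|$ is the polar decomposition of a rectangular matrix over $\cM$, then $\sum_j\cE(V\varphi_j(|Y|))\le\cE(Y)$. Moreover $\cE(|Y|)\le2\cE(Y)$.
\item[\rm(c)] If $p\in\cM$, $p\ge0$ and $\|p\|_2=1$, then the projections $\Pi_u=\one(p^2>u)$ satisfy $\int_0^\infty\Pi_u\,du=p^2$ and $\int_0^\infty\cE(\Pi_u)\,du\le\sqrt{2\cE(p)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put
$$T_A=\sum_{a,b}\ket a\bra b\otimes I\otimes(T_{ab})_A,\qquad T_B=\sum_{a,b}I\otimes\ket b\bra a\otimes(T_{ab})_B,\qquad\Psi=\sum_a\ket{aa}\otimes\psi .$$
Then $\cE(T)=\frac12\|(T_A-T_B)\Psi\|^2$. The map $T\mapsto T_A$ preserves products and $T\mapsto T_B$ reverses them, so both respect functional calculus. Since $T_A$ and $T_B$ commute, the claim reduces to $\sum_j(\varphi_j(s)-\varphi_j(s'))^2\le(s-s')^2$.

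(b) Apply (a) to $T=\left(\begin{smallmatrix}0&Y\\Y^\dagger&0\end{smallmatrix}\right)$, first with the odd extensions of the $\varphi_j|_{[0,\infty)}$ and then with $|s|$.

(c) The first identity is the spectral theorem. Let $s,s'$ be the results of measuring $p_A,p_B$ on $\rho$. The second integral equals $\frac12\E|s^2-s'^2|$. Now use Cauchy--Schwarz, with $\E(s-s')^2=2\cE(p)$ and $\E(s+s')^2\le4$.
\end{proof}

The operators in~\eqref{eq:schmidt} may have very large norm and may live on subspaces of very different sizes. We therefore split them by scale and normalize each part.

\begin{lemma}\label{lem:local}
There are finitely many mutually orthogonal projections $e_j\in\cM$, and numbers $0<t_j\le1$ and $1\le k_j\le K$, such that $\sum_jk_j\ge cK$, and $t_j\le Ck_j/K$ for at least one $j$. For each $j$, the following hold after $\tau$ is replaced by $\tau/t_j$ and $\cE$ by $\cE/(\epsilon t_j)$.
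\begin{itemize}
\item[\rm(i)] We have $\tau(e_j)\le1$, and there is $0\le x_0\le4e_j$ with $\|x_0\|_2\ge c$ and $\cE(x_0)\le C$.
\item[\rm(ii)] There are $y_1,\dots,y_K\in\cM$ with
$$e_j\le\sum_ay_a^\dagger y_a\le1,\qquad\sum_a\cE(y_a)\le C,\qquad\tau\Big(\supp\sum_ay_ay_a^\dagger\Big)\le C,$$
and $\sum_a|\tau(y_a^\dagger z)|^2\le C\|z\|_2^2/k_j$ for all $z\in\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:schmidt}, the pairs $b_a=(X_a,Y_a)$, $a\le K$, are hermitian and orthonormal, with $\cE(b_a)\le\epsilon$. Let $B=(\sum_ab_a^2)^{1/2}$. For $j\in\mathbb Z$ put $q_j=\one(B\ge2^j)$ and $f_j=f(2^{-j}B)$. Here $f$ is the trapezoid function equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,4)$. Define
$$t_j=\tau(q_{j-1}),\qquad K_j=\sum_a\|q_jb_a(q_j-q_{j+1})\|_2^2,\qquad E_j=\sum_a\cE(b_af_j).$$
Since the $b_a$ are hermitian, $K/2\le\sum_jK_j\le K$. Also $K_j\le4^{j+1}t_j$ and $\sum_j4^jt_j\le C\tau(B^2)=CK$. Lemma~\ref{lem:calc}(b), applied to the column $(b_a)$ and a constant multiple of the functions $sf(2^{-j}s)$, gives $\sum_jE_j\le CK\epsilon$.

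For a large constant $C_0$, the indices with $K_j>0$ and
\begin{equation}\label{eq:good}
4^jt_j+E_j/\epsilon\le C_0K_j
\end{equation}
therefore carry $\sum K_j\ge K/4$. Keep those in one residue class modulo $3$, chosen so that $\sum K_j\ge K/12$. The retained $f_j$ have orthogonal supports. Put $k_j=\max\{K_j,1\}$. As $K_i\le4^{i+1}$ for every $i$, the largest retained $j$ has $4^j\ge cK$. For this $j$, \eqref{eq:good} gives $t_j\le Ck_j/K$.

Fix a retained $j$ and rescale. Then $q_j$ and $\supp f_j$ have trace at most $1$. Let $Z$ be the row with entries $z_a=2^{-j}b_af_j$, and let $\gamma=1/(2\sqrt{C_0})$. By~\eqref{eq:good} and $K_j\le4^{j+1}t_j$,
$$\sum_az_a^\dagger z_a\le16\supp f_j,\qquad\cE(Z)\le4C_0,\qquad\big\|q_j|Z^\dagger|\big\|_2\ge2\gamma .$$
Lower the singular values of this row by $\gamma$, that is, put $z'_a=(|Z^\dagger|-\gamma)_+|Z^\dagger|^{-1}z_a$. The ranges of the $z'_a$ lie under $\one(|Z^\dagger|>\gamma)$, which has trace at most $16/\gamma^2$. The element $w=(\sum_az_a'^\dagger z'_a)^{1/2}$ satisfies $w\le4\supp f_j$ and
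$$\|w\|_2=\|(|Z^\dagger|-\gamma)_+\|_2\ge\big\|q_j|Z^\dagger|\big\|_2-\gamma\|q_j\|_2\ge\gamma .$$
Now set
$$y_a=z'_a\max\{w,\gamma/2\}^{-1},\qquad x_0=(w-\gamma/2)_+,\qquad e_j=\supp x_0 .$$
Then $\|x_0\|_2\ge\gamma/2$ and $\sum_ay_a^\dagger y_a=\min\{1,4w^2/\gamma^2\}$. The energy bounds follow from Lemma~\ref{lem:calc}, applied to the row $Z$ and then to the column $(z'_a)$.

Finally, $y_a=u\,b_a\,u'$ with $u,u'$ independent of $a$, $\|u\|\le1$ and $\|u'\|\le C2^{-j}$. Bessel's inequality gives $\sum_a|\tau(y_a^\dagger z)|^2\le C\|z\|_2^2/(4^jt_j)\le C\|z\|_2^2/K_j$. The same sum is at most $\|z\|_2^2$, because $\sum_a\|y_a\|_2^2\le1$.
\end{proof}

\section{The cubic law}

Throughout this section we fix an index $j$ in Lemma~\ref{lem:local}, write $e=e_j$ and $k=k_j$, and use the rescaled $\tau$ and $\cE$.

\begin{proposition}\label{prop:cubic}
Let $1\le H\le k^{1/6}$, and let $\omega_0$ be a state on $\cM$. There is $p\ge0$ in $e\cM e$ with
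$$\|p\|_2=1,\qquad\cE(p)+\omega_0(p^2)\le CH,\qquad\tau(\supp p)\le CH^{-3}.$$
\end{proposition}

The state $\omega_0$ is needed only for Theorem~\ref{thm:outcomes}. We absorb it into the positive functional
$$\omega(z)=\omega_0(z)+\tau(eze)+\frac1{2\epsilon t_j}\sum_a\langle\partial y_a,\,z_B\,\partial y_a\rangle ,$$
which has $\omega(1)\le C$.

The idea is to minimize the energy subject to $\tau(x^3)=1$. The next lemma supplies perturbations of $x$ whose total energy is about twice that of $x$. In the second variation, the cubic constraint contributes the same factor $2$ with the opposite sign. A lower-order term can then make every spread-out $x$ unstable.

\begin{lemma}\label{lem:perturb}
For every $x\ge0$ in $e\cM e$ there are hermitian $h_\alpha\in e\cM e$ with
\begin{equation}\label{eq:h}
\sum_\alpha h_\alpha^2=x^2,\qquad\sum_\alpha\cE(h_\alpha)\le2\Big(\sqrt{\cE(x)}+\sqrt{\omega(x^2)}\Big)^2,
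\end{equation}
such that, for every function $g\ge0$ with $g(0)=0$,
\begin{equation}\label{eq:null}
\sum_\alpha\tau(g(x)h_\alpha)^2\le\min\Big\{\frac Ck\|xg(x)\|^2,\ \tau(xg(x))^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be the row $(y_ax)$ and let $v=|Y^\dagger|\in\cM$. The hermitian matrix $|Y|$ has entries $z_{ab}=xy_a^\dagger v^{-1}y_bx$. Let the $h_\alpha$ be the real and imaginary parts of all these entries. Then
$$\sum_\alpha h_\alpha^2=\sum_{a,b}z_{ab}z_{ba}=\sum_a(Y^\dagger Y)_{aa}=x^2 .$$
Also $\sum_\alpha\cE(h_\alpha)=\cE(|Y|)\le2\cE(Y)$. By~\eqref{eq:leibniz} and $\sum_ay_a^\dagger y_a\le1$, we have $\sqrt{\cE(Y)}\le\sqrt{\cE(x)}+\sqrt{\omega(x^2)}$. This proves~\eqref{eq:h}.

By Lemma~\ref{lem:local}(ii), the left side of~\eqref{eq:null} equals
$$\sum_{a,b}\big|\tau\big(y_a^\dagger v^{-1}y_bx\cdot xg(x)\big)\big|^2\le\frac Ck\|xg(x)\|^2\sum_b\|v^{-1}y_bx\|_2^2 .$$
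The last sum is $\tau(\supp v)\le C$. For the other bound, add up the Cauchy--Schwarz inequalities $\tau(g(x)h_\alpha)^2\le\tau(xg(x))\,\tau(x^{-1}g(x)h_\alpha^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
\emph{Step 1: the variational problem.} We soften the cubic above height $H$ by setting
$$F(s)=s_+^3-(s-H)_+^3 .$$
Then $F$ is $C^2$, and $F''(s)=6\min\{s,H\}$ is concave on $[0,\infty)$. The function $g=sF''-F'$ satisfies $0\le g\le F'$, with $g=F'$ on $[0,H]$. For $s\ge0$,
\begin{equation}\label{eq:F}
2F\le sF'\le3F,\qquad s^2\min\{s,H\}\le F\le\min\{s^3,3Hs^2\}.
\end{equation}
For $\lambda>0$, let $S(\lambda)$ be the minimum of
$$Q(x)=(1+\delta)\,\cE(x)+\frac{100}\delta\,\omega(x^2)+\lambda\|x\|_2^2$$
over $0<\delta\le1$ and hermitian $x\in e\cM e$ with $\tau(F(x))=1$. It is attained, because $\omega(x^2)\ge\|x\|_2^2\ge1/(3H)$ on the constraint set. A minimizer is positive, since otherwise $x_+$ does better. As $F(s)\ge s^2-1$ for $s\ge0$, a bounded multiple of $x_0$ meets the constraint. Hence
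\begin{equation}\label{eq:start}
S(\lambda)\le C\qquad\text{for }\lambda\le1 .
\end{equation}
We will show that $S$ stays bounded up to $\lambda=H/4$.

Fix $\lambda$ and a minimizer $(\delta,x)$. Write $S=S(\lambda)$, and regard $Q$ as a quadratic form with this $\delta$ and $\lambda$. Define a probability measure $\pi$ on $(0,\infty)$ and a function $\phi$ by
$$\pi(I)=\tau\big(F(x)\one(x\in I)\big),\qquad\phi(r)=\int\min\{1,r/s\}\,d\pi(s).$$

\emph{Step 2: the second variation.} We claim that
\begin{equation}\label{eq:upper}
\lambda\|x\|_2^2\le CS\big(1-\phi(R/2)+(R/H)^6\big)\qquad\text{for }0<R\le H .
\end{equation}
Optimality of $\delta$ gives $\cE(x)\le100\,\omega(x^2)/\delta^2$. So $\sqrt{\cE(x)\omega(x^2)}\le10\,\omega(x^2)/\delta$, and~\eqref{eq:h} yields
\begin{equation}\label{eq:Qh}
\sum_\alpha Q(h_\alpha)\le2(1+\delta)\cE(x)+\frac{184}\delta\omega(x^2)+\lambda\|x\|_2^2\le2S-\lambda\|x\|_2^2 .
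\end{equation}

There is a Lagrange multiplier $\nu$ with $2Q(x,h)=\nu\,\tau(F'(x)h)$ for all hermitian $h\in e\cM e$. Taking $h=x$ gives $2S=\nu\,\tau(xF'(x))$, so $0<\nu\le S$ by~\eqref{eq:F}. By minimality, the quadratic form
$$\cB(h)=2Q(h)-\nu\,\frac{d^2}{dt^2}\Big|_{t=0}\tau(F(x+th))$$
is nonnegative on the hyperplane $\tau(F'(x)h)=0$.

Let $x=\sum_is_iP_i$ be the spectral decomposition in $e\cM e$. The second derivative above equals $\sum_{i,l}D_{il}\|P_ihP_l\|_2^2$, where $D_{il}$ is the average of $F''$ between $s_i$ and $s_l$. Concavity gives $D_{il}\ge\frac12(F''(s_i)+F''(s_l))$, so the second derivative is at least $\tau(F''(x)h^2)$. With~\eqref{eq:h} and~\eqref{eq:Qh} we get
\begin{align}
\sum_\alpha\cB(h_\alpha)&\le-2\lambda\|x\|_2^2+\nu\,\tau\big(2xF'(x)-x^2F''(x)\big)\nonumber\\
&\le-2\lambda\|x\|_2^2+3S\,\pi(s>H).\label{eq:Bup}
\end{align}
In the last line we used $2sF'-s^2F''=s(F'-g)$.

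For a lower bound, note that $\cB(h,x)=-\nu\,\tau(g(x)h)$. In particular $\cB(x)\le0$. Take $\beta=\tau(F'(x)h)/\tau(xF'(x))$, whose denominator is at least $2$. Expanding $\cB(h-\beta x)\ge0$ gives
$$\cB(h)\ge2\beta\,\cB(h,x)\ge-S\,\big|\tau(F'(x)h)\,\tau(g(x)h)\big| .$$
Split each of $F'$ and $g$ into its parts on $[0,R]$ and $(R,\infty)$. Apply the first bound in~\eqref{eq:null} to the lower parts and the second bound to the upper parts. Since $sg\le sF'\le3F$ and $k\ge H^6$,
$$\sum_\alpha\cB(h_\alpha)\ge-CS\big((R/H)^6+\pi(s>R)\big).$$
Comparing with~\eqref{eq:Bup} and using $\pi(s>R)\le2(1-\phi(R/2))$ proves~\eqref{eq:upper}.

\emph{Step 3: a minimizer lives at one scale.} This step is a quantitative form of the strict subadditivity argument of concentration-compactness~\cite{Lions}.

If $z\in e\cM e$ is positive and $\tau(F(z))\le1$, then
\begin{equation}\label{eq:scale}
Q(z)\ge S\,\tau(F(z)).
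\end{equation}
Indeed, for $z\ne0$ choose $t\ge1$ with $\tau(F(tz))=1$. Then $Q(z)\ge S/t^2$, and $t^2\tau(F(z))\le1$ because $F(s)/s^2$ is increasing.

For $0<r\le H/2$ put $x_1=\min\{x,r\}$ and $x_2=(x-r)_+$. Let $a=\tau(F(x_1))$ and $b=\tau(F(x_2))$. Lemma~\ref{lem:calc}(a) and $x_1^2+x_2^2\le x^2$ give $Q(x_1)+Q(x_2)\le S$. Let $t=\min\{2,a^{-1/3}\}$. Since $tx_1\le H$, we have $\tau(F(tx_1))=t^3a\le1$. Applying~\eqref{eq:scale} to $tx_1$ and $x_2$ gives $Q(x_1)\ge Sta$ and $Q(x_2)\ge Sb$. Thus $ta+b\le1$. As $t-1\ge(1-a)/3$,
\begin{equation}\label{eq:split}
a(1-a)\le3(1-a-b).
\end{equation}

The right derivative of $\phi$ satisfies $r\phi'(r)=\int_{s>r}(r/s)\,d\pi\le\phi(r)$. For $s>r$ we have $F(s)-F(s-r)\le rF'(s)\le3rF(s)/s$ and $r^3\le rF(s)/s$. Therefore
\begin{equation}\label{eq:ab}
1-a-b\le3r\phi'(r),\qquad\phi(r)-r\phi'(r)\le a\le\phi(r).
\end{equation}
Together with~\eqref{eq:split}, this gives
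$$\phi(1-\phi)\le(a+r\phi')(1-a)\le10\,r\phi' .$$
So as long as $\phi<1$, the function $\log(\phi/(1-\phi))$ grows at rate at least $1/10$ in $\log r$. Hence
\begin{equation}\label{eq:logistic}
\phi(r)\,\big(1-\phi(r')\big)\le(r/r')^{1/10}\qquad\text{for }r\le r'\le H/2 .
\end{equation}
Also $Q(x_1)\le S(1-b)\le4S\phi(r)$ by~\eqref{eq:ab}, and $\tau(x^2\one(x>r))\le1/r$ by~\eqref{eq:F}. It follows that
\begin{equation}\label{eq:lower}
\lambda\|x\|_2^2\le4S\phi(r)+\lambda/r .
\end{equation}

\emph{Step 4: increasing $\lambda$.} Suppose $\theta=\lambda/H\le1/8$. Take $r=\theta^{2/3}H$ and $R=\theta^{1/3}H$, so that $r\le R/2\le H/2$. By~\eqref{eq:logistic}, one of $\phi(r)$ and $1-\phi(R/2)$ is at most $C\theta^{1/60}$. Using~\eqref{eq:lower} in the first case and~\eqref{eq:upper} in the second, we find $\lambda\|x\|_2^2\le C(1+S)\theta^{1/60}$. Since $S(2\lambda)\le S+\lambda\|x\|_2^2$,
$$1+S(2\lambda)\le\big(1+S(\lambda)\big)\big(1+C(\lambda/H)^{1/60}\big).$$
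Apply this at $\lambda=2^{-i}H$ for $i\ge3$, starting from a value covered by~\eqref{eq:start}. The product $\prod_i(1+C2^{-i/60})$ converges, so $S(H/4)\le C$.

\emph{Step 5: truncation.} Let $x$ be a minimizer for $\lambda=H/4$. Then $\cE(x)+\omega(x^2)\le C$ and $\|x\|_2^2\le C_1/H$ for a constant $C_1$. Put $r=H/(2C_1)$. By~\eqref{eq:F},
$$1=\tau(F(x))\le r\|x\|_2^2+3H\,\tau\big(x^2\one(x>r)\big),$$
so $\tau(x^2\one(x>r))\ge1/(6H)$. The element $z=(x-r/2)_+$ therefore has $\|z\|_2^2\ge1/(24H)$. Moreover $\cE(z)+\omega_0(z^2)\le C$ and $\tau(\supp z)\le4\|x\|_2^2/r^2\le CH^{-3}$. Take $p=z/\|z\|_2$.
\end{proof}

\section{From operators to measurements}

We return to the original $\tau$ and $\cE$.

\begin{lemma}\label{lem:single}
For $N\ge1$, let $\mathcal P_N$ be the set of $p\ge0$ in $\cM$ with $\|p\|_2=1$ and $\cE(p)\le C_2N\epsilon$, where $C_2$ is a large enough constant.
\begin{itemize}
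\item[\rm(a)] Some $p\in\mathcal P_N$ has $\tau(\supp p)\le C(N^{-3}+K^{-1/2})$.
\item[\rm(b)] There is a distribution on $\mathcal P_N$ for which independent samples $p,p'$ satisfy $\E\,\tau(pp')\le C(N^{-2}+K^{-1/3})$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $H_j=\min\{N,k_j^{1/6}\}$. After renormalization, the elements given by Proposition~\ref{prop:cubic} with $H=H_j$ lie in $\mathcal P_N$.

(a) Choose $j$ with $t_j\le Ck_j/K$. The support has trace at most $Ct_j(N^{-3}+k_j^{-1/2})$. Now use $t_j\le1$ and $k_j\le K$.

(b) Fix $j$ and work with the rescaled trace; this does not affect $\tau(pp')$ for unit vectors. Consider the compact set of positive unit vectors $p\in e_j\cM e_j$ that obey the energy and support bounds of Proposition~\ref{prop:cubic}. For every state $\omega_0$ it contains an element with $\omega_0(p^2)\le CH_j$. By the minimax theorem, it carries a distribution with $\E p^2\le CH_j$. With $s=\supp p$ and $s'=\supp p'$,
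$$\E\,\tau(pp')\le\E\,\|s'p\|_2\|sp'\|_2\le\E\,\tau(s'p^2)\le CH_j^{-2}.$$
Mix these distributions with weights proportional to $H_j^2$. The $e_j$ are orthogonal, so the mixture has $\E\,\tau(pp')\le C/\sum_jH_j^2$. Finally $\sum_jH_j^2\ge\min\{N^2,(\sum_jk_j)^{1/3}\}$.
\end{proof}

To pass to $n$ copies, suppose $C_2N\epsilon\le1/4$ and let $p\in\mathcal P_N$. The numbers $a=\tau_A(p_A^2)^{1/2}$ and $b=\tau_B(p_B^2)^{1/2}$ satisfy $a^2+b^2=2$ and $3/4\le ab\le1$. So $a,b\ge1/2$, and replacing $p$ by $(p_A/a,\,p_B/b)$ does not increase its energy. The componentwise tensor product of $n$ such balanced pairs is a positive unit vector for $\rho^{\otimes n}$. Its energy is at most $C_2nN\epsilon$, because $1-\cE$ is multiplicative on balanced pairs.

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(a)}]
Let $N=\eta^2/(4C_2n\epsilon)$. If $N<1$, the claim follows from $\alpha_\eta\le1$. Otherwise take the $n$-th tensor power of the balanced version of the element in Lemma~\ref{lem:single}(a). Its energy is at most $\eta^2/4$, and its support has trace at most $[C(N^{-3}+K^{-1/2})]^n$. By Lemma~\ref{lem:calc}(c), some nonzero projection $\Pi$ under this support has $\cE(\Pi)\le\eta\,\tau(\Pi)$.
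\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outcomes}]
Let $\beta=\eta^2/25$ and $N=\beta^2/(8C_2n\epsilon)$. Since $M_\eta\ge1$, we may assume $N\ge1$. Tensoring $n$ independent balanced samples from Lemma~\ref{lem:single}(b) gives a random positive unit vector $p$ for $\rho^{\otimes n}$ with
$$\sqrt{2\cE(p)}\le\beta/2,\qquad\E\,\tau(pp')\le\sigma:=\big[C(N^{-2}+K^{-1/3})\big]^n .$$
It suffices to construct $m=\lfloor\beta/(8\sigma)\rfloor$ outcomes when $m\ge1$.

Draw $p_1,\dots,p_{2m}$ independently. Put $\Sigma=\sum_ip_i$ and $q_i=\Sigma-p_i$. Since $\E\,\tau(p_iq_i)\le\beta/4$, there is a realization in which at least $m$ indices have $\tau(p_iq_i)\le\beta/2$. Define
$$T_i=2\int_0^\infty e^{-t\Sigma}p_ie^{-t\Sigma}\,dt .$$
Then $T_i\ge0$, $\sum_iT_i\le1$ and $\Sigma T_i+T_i\Sigma=2p_i$. The identity $2(p_i^2-q_i^2)=\Sigma(p_i-q_i)+(p_i-q_i)\Sigma$ gives
$$\tau(T_ip_i^2)\ge\tau\big(T_i(p_i^2-q_i^2)\big)=1-\tau(p_iq_i).$$
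For each of the $m$ indices, Lemma~\ref{lem:calc}(c) now provides a nonzero projection $\Pi_i$ with
$$\tau\big((1-T_i)\Pi_i\big)+\cE(\Pi_i)\le\beta\,\tau(\Pi_i).$$
Let $D_i=T_i^{1/2}\Pi_iT_i^{1/2}$. Then $\sum_iD_i\le1$ and $\tau(D_i)\le\tau(\Pi_i)$. Since $(1-T_i^{1/2})^2\le1-T_i$, we also have $\|D_i-\Pi_i\|_2\le2\sqrt{\beta\,\tau(\Pi_i)}$. The quadratic form $z\mapsto\tr(\rho^{\otimes n}z_A\otimes z_B)$ on hermitian pairs has norm at most $1$. Hence
$$\tr\big(\rho^{\otimes n}(D_i)_A\otimes(D_i)_B\big)\ge(1-\beta-4\sqrt\beta)\,\tau(\Pi_i)\ge(1-\eta)\,\tau(D_i),$$
and the left side is positive. So the $D_i$ are $\eta$-common events.
\end{proof}

\section{Concluding remarks}

For states with maximally mixed marginals, we have determined how rare a common event the higher Schmidt coefficients guarantee. In the worst case they stop being informative at $K\approx\epsilon^{-6}$. Below this point a maximally entangled state is extremal up to a constant factor, and above it a finite model of a free group is.

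For the number of outcomes our bounds give the order of $\log M_\eta$, but not the exponent of $1/\epsilon$, which lies between $2$ and $3$. Closing this gap would require the rare events of Proposition~\ref{prop:cubic} to be spread more evenly than we have shown. Also, the dimension of our extremal states is very large compared with $K$. It would be interesting to know whether the classical behavior returns when $K$ is a small power of the dimension, which is the regime of~\cite{ABS}.

\end{document}
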